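\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\oM}{\overline{M}}
\newcommand{\ri}{\mathrm{i}}
\numberwithin{equation}{section}

\begin{document}

\title[Short proofs for eOptShrink]{Short proofs of the spectral estimates behind optimal shrinkage under separable noise}
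\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Su and Wu based their denoising algorithm eOptShrink on four theorems about a low-rank signal in noise with separable covariance. These give the location of the outliers, the sticking of the other singular values, the delocalization of non-outlier singular vectors, and the overlaps of outlier singular vectors. We give short proofs of all four, with the same or better rates, including nearly critical and repeated signal strengths. We then deduce the convergence rate of eOptShrink. The singular values are handled by one inertia identity, and the singular vectors by one inequality together with their orthonormality. The only probabilistic facts about the noise that we quote are the averaged local law and the rigidity of its eigenvalues.
\end{abstract}

\maketitle

\section{Introduction}

Suppose we observe
\begin{equation}\label{model}
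\wt S=S+Z=\sum_{i=1}^r d_i\ub_i\vb_i^\top+A^{1/2}XB^{1/2}\in\mathbb R^{p\times n},
\end{equation}
where $r$ is fixed, $p$ and $n$ are large and comparable, $X$ has independent entries, and $A,B$ are deterministic. A shrinkage estimator of $S$ keeps the singular vectors of $\wt S$ and changes its singular values \cite{Nad,GD}. Su and Wu \cite{SW} constructed such an estimator, eOptShrink, that needs neither $A$, $B$ nor the rank. Their main theorems \cite[Theorems 3.2--3.5]{SW} describe the top singular values and vectors of $\wt S$, with rates that remain valid at the Baik--Ben Arous--P\'ech\'e (BBP) threshold. The limits without rates are due to Benaych-Georges and Nadakuditi \cite{BN}.

The proofs in \cite{SW} follow the scheme of Knowles and Yin \cite{KY}, Bloemendal, Knowles, Yau and Yin \cite{BKYY}, Ding \cite{Ding}, and Ding and Yang \cite{DY}. As far as we know, it is the only scheme that has been carried out at this strength. Eigenvalues are first excluded from a region, then counted for a special signal, and then followed along a deformation of the signal. Delocalization uses a second order resolvent expansion. Overlaps are computed by contour integration under two extra assumptions, which \cite{SW} removes by arguments with four and six cases.

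Shorter arguments are known at a fixed distance from the noise spectrum. Huang \cite{Huang} counts outliers by the inertia of a small matrix. As in \cite{BN}, he reads the overlap of a single eigenvector from the eigenvalue equation and the normalization. Shmalo \cite{Shmalo} extends the count to rectangular matrices with signals of growing rank, and treats singular subspaces by contour integration. These results do not reach the BBP window, and they do not give the sticking or delocalization estimates of \cite{SW}. We start from their elementary ideas and obtain the full theorems in three steps.

First, we use the inertia count in Haynsworth's form \cite{Hay}, which holds in every gap of the noise spectrum. Above the edge it locates the outliers. Combined with interlacing and the pigeonhole principle, it proves sticking by a count at a single point. Rouch\'e's theorem and deformations of the signal are not needed.

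Second, we write the eigenvalue equation at a complex spectral parameter. This gives one inequality, Lemma \ref{lem:vec}, that covers outlier, critical and non-outlier singular vectors. We never expand the resolvent of the perturbed matrix.

Third, we prove one sum rule for the projection onto \emph{all} outliers. It comes from the fact that a square matrix with almost orthonormal columns has almost orthonormal rows. Any set of outliers is then treated by subtraction, so no separation assumption has to be imposed or removed.

Some devices are borrowed from the older scheme. Concentration over random signal directions is used as in \cite{BGM,BN}. From \cite{KY,BKYY} we take the comparison of the resolvent at $x$ and at $x+\ri\eta$ inside a gap, the choice of $\eta$ for which the imaginary part dominates the fluctuations, and the selection of a gap among the $d_i$. We quote results on the pure noise matrix from \cite{Yang,DY}. They involve no signal, and \cite{SW} quotes them too. We do not invoke the anisotropic local laws or the delocalization of noise eigenvectors, which \cite{SW} also quotes, and we use no lemma proved in \cite{SW}.

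Section \ref{sec:prelim} fixes the model, Section \ref{sec:main} states the four theorems, and Section \ref{sec:algo} states the guarantee for eOptShrink. All proofs are in the appendix.

NOTATION: We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\ll b$ if $a/b\to0$. The maximum and minimum are $a\vee b$ and $a\wedge b$. The Euclidean, operator and Hilbert--Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$. Square roots are principal, $z=E+\ri\eta$, and $n$ is always sufficiently large.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background on random matrix theory}
Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\wt\lambda_1\ge\wt\lambda_2\ge\cdots$ be the eigenvalues of $ZZ^\top$ and $\wt S\wt S^\top$. Let $\wt\bxi_k,\wt\bzeta_k$ be the left and right singular vectors of $\wt S$. Put
\[
m_1(z)=p^{-1}\tr(ZZ^\top-z)^{-1},\qquad m_2(z)=n^{-1}\tr(Z^\top Z-z)^{-1},\qquad \beta_n=p/n .
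\]
Let $\pi_A,\pi_B$ be the empirical spectral distributions of $A,B$. For $z\in\mathbb C^+$ the system
\[
\mathsf M_{1c}=\beta_n\int\frac{x\,\pi_A(dx)}{-z(1+x\mathsf M_{2c})},\qquad
\mathsf M_{2c}=\int\frac{x\,\pi_B(dx)}{-z(1+x\mathsf M_{1c})}
\]
has a unique solution in $\mathbb C^+\times\mathbb C^+$. The deterministic counterparts of $m_1,m_2$ are
\begin{equation}\label{mc}
m_{1c}(z)=\int\frac{\pi_A(dx)}{-z(1+x\mathsf M_{2c}(z))},\qquad m_{2c}(z)=\beta_nm_{1c}(z)-\frac{1-\beta_n}{z}.
\end{equation}
They are Stieltjes transforms of probability measures $\mu_{1c},\mu_{2c}$ on $[0,\infty)$ with a common right edge $\lambda_+$; see \cite[Section 2.2]{Yang}. Under the assumption below, $\lambda_+\asymp1$. The classical locations near the edge are given by $\gamma_1=\lambda_+$ and $\mu_{2c}([\gamma_j,\lambda_+])=(j-1)/n$.

The $D$-transform $\cT(z)=zm_{1c}(z)m_{2c}(z)$ decreases to $0$ on $[\lambda_+,\infty)$. The BBP threshold is $\alpha=\cT(\lambda_+)^{-1/2}$. For $d>\alpha$ and $q=1,2$, set
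\[
\theta(d)=\cT^{-1}(d^{-2}),\qquad a_q(d)=\frac{m_{qc}(\theta(d))}{d^2\,\cT'(\theta(d))}.
\]

\subsection{Model assumption}
We work throughout under \cite[Assumption 2.3]{SW}. The independence of signal and noise is implicit there.

\begin{assumption}\label{ass}
Let $0<\tau<1$ and $a>4$ be constants. Put $\phi_n=n^{2/a-1/2}$ and $\omega=\phi_n+n^{-1/3}$.
\begin{itemize}
\item[(i)] The entries of $X$ are real and independent, with $|x_{ij}|\le\phi_n$, $|\mathbb Ex_{ij}|\le n^{-2-\tau}$, $|\mathbb Ex_{ij}^2-n^{-1}|\le n^{-2-\tau}$ and $\mathbb Ex_{ij}^4\lesssim n^{-2}$.
\item[(ii)] $\tau<\beta_n<\tau^{-1}$.
\item[(iii)] $A,B$ are positive definite, $\|A\|\vee\|B\|\le\tau^{-1}$, $\pi_A([0,\tau])\vee\pi_B([0,\tau])\le1-\tau$, and
\[
1+\mathsf M_{1c}(\lambda_+)\|B\|\ge\tau,\qquad 1+\mathsf M_{2c}(\lambda_+)\|A\|\ge\tau .
\]
\item[(iv)] The rank $r$ is fixed, and $\tau^{-1}>d_1\ge\dots\ge d_r>0$ may depend on $n$. The effective rank $r^+=\#\{i:d_i-\alpha>\omega\}$ is at least $1$.
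\item[(v)] Let $\Gamma_1\in\mathbb R^{p\times r}$, $\Gamma_2\in\mathbb R^{n\times r}$ and $X$ be independent. The entries of $\Gamma_1,\Gamma_2$ are i.i.d.\ with a fixed law that has mean $0$ and variance $1$ and satisfies a log-Sobolev inequality. The matrices $U=(\ub_1,\dots,\ub_r)$ and $V=(\vb_1,\dots,\vb_r)$ are either $p^{-1/2}\Gamma_1$ and $n^{-1/2}\Gamma_2$, or the Gram--Schmidt orthonormalizations of these.
\end{itemize}
\end{assumption}

We speak of the \emph{special case} if all $\mathbb Ex_{ij}^3$ vanish or if one of $A,B$ is diagonal.

\subsection{Optimal shrinkers}
For $i\le r^+$ and $a_q=a_q(d_i)$, the optimal shrinkers $\varphi_i^*$ for the Frobenius, operator and nuclear norm losses are, respectively,
\begin{equation}\label{shrinkers}
d_i\sqrt{a_1a_2},\qquad d_i\sqrt{\frac{a_1\wedge a_2}{a_1\vee a_2}},\qquad d_i\Big(\sqrt{a_1a_2}-\sqrt{(1-a_1)(1-a_2)}\Big).
\end{equation}
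See \cite{GD} and \cite[Proposition 2.6]{SW}. We use these formulas only as definitions.

\section{Main results}\label{sec:main}

\begin{definition}
An event holds with high probability if, for every $D>0$, its probability is at least $1-n^{-D}$ for large $n$. We write $\xi\prec\zeta$ or $\xi=O_\prec(\zeta)$ if, for every $\epsilon>0$, $|\xi|\le n^\epsilon\zeta$ with high probability, uniformly in all parameters that are not fixed.
\end{definition}

The four theorems carry the same numbers as in \cite{SW}. Let $c_*>0$ be a sufficiently small constant, and put
\begin{gather*}
\Delta_i=|d_i-\alpha|^{1/2},\qquad \psi_i=\phi_n+n^{-1/2}/\Delta_i,\qquad \alpha_+=\min_{i\le r}\Delta_i^2,\\
\varkappa_i=(i/n)^{2/3},\qquad \eta_i=n^{-3/4}+n^{-1/2}(\phi_n+\sqrt{\varkappa_i}).
\end{gather*}
In the special case we set $\eta_i=n^{-1}$ instead. The terms containing $\eta_i$ in Theorems \ref{thm:stick} and \ref{thm:deloc} can then be dropped. The product $\psi_i\Delta_i$ means $\phi_n\Delta_i+n^{-1/2}$, also when $\Delta_i=0$.

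\subsection{Results on singular values}

\begin{theorem}\label{thm:value}
Under Assumption \ref{ass}, for any fixed integer $\varpi>r^+$,
\begin{align*}
|\wt\lambda_i-\theta(d_i)|&\prec\phi_n\Delta_i^2+n^{-1/2}\Delta_i, && 1\le i\le r^+,\\
|\wt\lambda_i-\lambda_+|&\prec\phi_n^2+n^{-2/3}, && r^+<i\le\varpi .
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:stick}
Under Assumption \ref{ass}, if $\alpha_+\ge n^{\varepsilon_0}\omega$ for a constant $\varepsilon_0>0$, then
\[
|\wt\lambda_{r^++i}-\lambda_i|\prec\frac1{n\alpha_+}+\eta_i,\qquad 1\le i\le c_*n .
\]
\end{theorem}

Outside the special case, the sticking bound of \cite{SW} has the further term $i^{-2/3}n^{-1/3}\phi_n^2$. Our proof of Theorem \ref{thm:value} also shows that $\phi_n\Delta_i^2$ can be omitted when $\Delta_i^2\ge n^{\varepsilon_0}\omega$.

\subsection{Results on singular vectors}

\begin{theorem}\label{thm:deloc}
Under Assumption \ref{ass}, for $r^+<k\le c_*n$ and $j\le r$,
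\begin{equation}\label{deloc}
\langle\ub_j,\wt\bxi_k\rangle^2\vee\langle\vb_j,\wt\bzeta_k\rangle^2\prec\frac{n^{-1}+\phi_n^3+\eta_k\sqrt{\varkappa_k}}{\Delta_j^4+\phi_n^2+\varkappa_k}.
\end{equation}
If $k\le r^+$ and $\Delta_k^2\le n^{\wt\tau}\omega$ for a constant $\wt\tau>0$, then \eqref{deloc} holds with an extra factor $n^{3\wt\tau}$ on the right.
\end{theorem}

For $\Ab\subset\{1,\dots,r^+\}$, let $\mathcal P_\Ab=\sum_{k\in\Ab}\wt\bxi_k\wt\bxi_k^\top$ and $\mathcal P'_\Ab=\sum_{k\in\Ab}\wt\bzeta_k\wt\bzeta_k^\top$. For $i\le r$, let $\nu_i$ be the minimum of $|d_i-d_k|$ over those $k\le r$ for which exactly one of $i,k$ lies in $\Ab$, with $\min\emptyset=\infty$. Set
\[
R_i=\mathbf 1(i\in\Ab)\,\psi_i+\mathbf 1(i\notin\Ab)\frac{\phi_n^2}{\nu_i}+\frac{\psi_i^2\Delta_i^2}{\nu_i^2}.
\]

\begin{theorem}\label{thm:vector}
Under Assumption \ref{ass}, for every $\Ab\subset\{1,\dots,r^+\}$ and $i,j\le r$,
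\begin{multline*}
\big|\langle\ub_i,\mathcal P_\Ab\ub_j\rangle-\delta_{ij}\mathbf 1(i\in\Ab)a_1(d_i)\big|\\
\prec\sqrt{R_iR_j}+\mathbf 1(i\in\Ab,j\notin\Ab)\Delta_i\sqrt{R_j}+\mathbf 1(i\notin\Ab,j\in\Ab)\Delta_j\sqrt{R_i}.
\end{multline*}
The same bound holds with $\vb,\mathcal P'_\Ab,a_2$ in place of $\ub,\mathcal P_\Ab,a_1$.
\end{theorem}

\section{The eOptShrink algorithm}\label{sec:algo}

We recall the estimator of \cite[Section 4]{SW}. Fix $c\in(0,1/2)$, put $K=\lfloor n^c\rfloor$, and for $s\ge0$ and $1\le j\le K$ define
\[
\wh\lambda_j^{(s)}=\wt\lambda_{K+s+1}+\frac{1-((j-1)/K)^{2/3}}{2^{2/3}-1}\big(\wt\lambda_{K+s+1}-\wt\lambda_{2K+s+1}\big).
\]

\emph{Step 1.} The rank estimate is $\wh r^+=\#\{i:\wt\lambda_i>\wh\lambda_1^{(0)}+n^{-1/3}\}$.

\emph{Step 2.} With $s=\wh r^+$, put
\begin{gather*}
\wh m_1(x)=\frac1{p-s}\bigg(\sum_{j=1}^K\frac1{\wh\lambda_j^{(s)}-x}+\sum_{j=K+s+1}^p\frac1{\wt\lambda_j-x}\bigg),\\
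\wh m_2(x)=\beta_n\wh m_1(x)-\frac{1-\beta_n}x,\qquad \wh\cT(x)=x\,\wh m_1(x)\wh m_2(x).
\end{gather*}
(In \cite{SW} the last term of $\wh m_2$ is printed with a plus sign; \eqref{mc} requires a minus.)

\emph{Step 3.} For $i\le\wh r^+$, define $\wh\varphi_i$ by \eqref{shrinkers} with $d_i$ and $a_q$ replaced by $\wh\cT^{-1/2}$ and $\wh a_q=\wh m_q\wh\cT/\wh\cT'$, evaluated at $\wt\lambda_i$.

\begin{theorem}\label{thm:shrink}
Under Assumption \ref{ass}, suppose $\alpha_+\ge(n^{\varepsilon_0}\omega)\vee n^{-1/6}$ for a constant $\varepsilon_0>0$. With high probability $\wh r^+\le r^+$, and equality holds if $\alpha_+\gg n^{-1/6}$. For each of the three losses and $i\le r^+$,
\[
\mathbf 1(i\le\wh r^+)\,|\wh\varphi_i-\varphi_i^*|\prec\phi_n+n^{-1/2}/\Delta_i .
\]
\end{theorem}

This is the bound of \cite[Theorem 4.4]{SW}, without the restriction to the event $\wh r^+=r^+$. We neither use nor reprove the finer imputation rates of \cite[Theorems 4.1 and 4.3]{SW}.

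In \cite{SW}, the quantities $a_1,a_2$ in \eqref{shrinkers} are also identified with the squared overlaps $\langle\ub_i,\wt\bxi_i\rangle^2$ and $\langle\vb_i,\wt\bzeta_i\rangle^2$. We prove the bound under that reading too, provided $\min_{k\ne i}|d_i-d_k|\gtrsim\Delta_i\sqrt{\psi_i}$. Some separation is then necessary. Indeed, if $d_1=d_2$ and $U,V$ are Haar distributed, a common rotation of their first two columns preserves their law and $\wt S$, but changes the overlaps.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}

\section{Background knowledge}

Fix a large constant $C_0\ge2\theta(2/\tau)$ and then a small constant $c_0>0$. For $z$ in
\[
\mathcal S=\{E+\ri\eta:\lambda_+-c_0\le E\le C_0,\ 0\le\eta\le c_0\},
\]
put $\kappa=|E-\lambda_+|$, $E_+=E\vee\lambda_+$ and
\[
\varrho(z)=\begin{cases}\sqrt{\kappa+\eta},&E\le\lambda_+,\\ \eta/\sqrt{\kappa+\eta},&E>\lambda_+,\end{cases}
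\qquad \Psi(z)=\sqrt{\frac{\varrho(z)}{n\eta}}+\frac1{n\eta}.
\]
Let $\eta_*(E)=n^{-3/4}+n^{-1/2}(\phi_n+\sqrt{E_+-E})$, or $\eta_*(E)=n^{-1}$ in the special case. Throughout, $\epsilon>0$ is an arbitrarily small constant. We call $z\in\mathcal S$ \emph{admissible} if $\eta\ge n^\epsilon\eta_*(E)$. The definitions give
\begin{equation}\label{scales}
\psi_i\le\omega<\Delta_i^2\ \text{ and }\ \omega^2\le2\psi_i\Delta_i^2\quad(i\le r^+),\qquad \eta_*(E)\lesssim\omega^2\quad(E\ge\lambda_+).
\end{equation}

\subsection{Some existing tools and results}
We quote the following facts.

\emph{Weyl's inequality.} With $\lambda_k=\infty$ for $k\le0$ and $\lambda_k=0$ for $k>p\wedge n$,
\begin{equation}\label{weyl}
\lambda_{k+r}\le\wt\lambda_k\le\lambda_{k-r}.
\end{equation}

\emph{Inertia} \cite{Hay}. Let $n_+$ denote the number of positive eigenvalues. For a symmetric matrix with an invertible diagonal block, $n_+$ is the sum of $n_+$ of that block and $n_+$ of its Schur complement.

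\emph{Hanson--Wright inequality} \cite{RV}. If $\mathbf g$ has i.i.d.\ sub-Gaussian entries of mean $0$ and variance $1$, and $Q$ is deterministic, then $|\mathbf g^\top Q\mathbf g-\tr Q|\prec\|Q\|_{\rm HS}$. A law satisfying a log-Sobolev inequality is sub-Gaussian.

\emph{Regularity of the edge} \cite[Lemmas 2.5, 2.6 and the proof of the latter]{Yang}. The value $m=\mathsf M_{2c}(z)$ solves
\[
f(z,m):=-m+\int\frac{x\,\pi_B(dx)}{-z+x\beta_n\int t(1+tm)^{-1}\pi_A(dt)}=0 .
\]
At $(\lambda_+,\mathsf M_{2c}(\lambda_+))$ we have $f=\partial_mf=0$ and $|\partial_zf|\asymp|\partial_m^2f|\asymp1$. Each of $\mathsf M_{2c}$ and $m_{1c}$ has an expansion $b_0+b_1\sqrt{z-\lambda_+}+O(|z-\lambda_+|)$ with $b_1\asymp1$.

\emph{Averaged local law and rigidity} \cite[Theorems S.3.9 and S.3.11]{DY}, based on \cite{Yang}. Uniformly for admissible $z$, and for $j\le c_1n$ with a small constant $c_1$,
\begin{equation}\label{noise}
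|m_q(z)-m_{qc}(z)|\prec\frac1{n\eta},\qquad |\lambda_j-\gamma_j|\prec n^{-1/3}\omega+n^{-1/2}\sqrt{\varkappa_j}.
\end{equation}
Both statements are slightly weakened here. The law in \cite{DY} holds when $\eta\ge n^{\epsilon-1}$ and $n^{1/2}(\Psi^2+\phi_n/(n\eta))\le n^{-\epsilon/2}$, and the second condition is not required in the special case. Admissible points meet these requirements. The rigidity bound there is $O(n^{-2/3}+\eta_j+\eta_j^2/\varkappa_j)$, which implies ours.

\subsection{Some deterministic estimates}
Put $d(E)=\cT(E_+)^{-1/2}$. Thus $d(\theta(t))=t$, and $d(E)=\alpha$ for $E\le\lambda_+$. We factor $\cT=g_1g_2$, where
\begin{equation}\label{g}
g_q(z)=-\sqrt z\,m_{qc}(z)=\frac12\int\Big(\frac1{\sqrt z-\sqrt t}+\frac1{\sqrt z+\sqrt t}\Big)\mu_{qc}(dt).
\end{equation}

\begin{lemma}\label{lem:edge}
The following hold for $z\in\mathcal S$ and $q=1,2$.
\begin{itemize}
\item[(i)] $\re g_q\asymp|g_q|\asymp1$, $-\im g_q\asymp-\im\cT\asymp\varrho$, and $|g_q(z)-g_q(E_+)|\lesssim\varrho(z)$.
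\item[(ii)] At real $E>\lambda_+$, $-g_q'\asymp-\cT'\asymp\kappa^{-1/2}$ and $|g_q''|\lesssim\kappa^{-3/2}$. For $\alpha<t\le2/\tau$,
\[
\theta(t)-\lambda_+\asymp(t-\alpha)^2,\qquad \theta'(t)\asymp a_q(t)\asymp t-\alpha .
\]
\item[(iii)] $|1-d_j^2\cT(z)|\gtrsim|d_j-d(E)|+\varrho(z)$ for $j\le r$.
\item[(iv)] $\lambda_+-\gamma_{j+1}=b\varkappa_j+O(\varkappa_j^2)$ for $0\le j\le c_1n$, where $b\asymp1$ does not depend on $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m_+=\mathsf M_{2c}(\lambda_+)$. By Assumption \ref{ass}(iii), $f$ is bounded and holomorphic on a neighborhood of $(\lambda_+,m_+)$ of fixed size. By the implicit function theorem, $f=0$ reads $z-\lambda_+=(m-m_+)^2u(m)$ there, with $u$ real analytic and $u(m_+)\asymp1$. Take the square root and invert. It follows that $\mathsf M_{2c}$, and hence $m_{qc}$, is a bounded holomorphic function of $\sqrt{z-\lambda_+}$ on a disc of fixed radius. Its Taylor coefficients are real, and the linear one is $\asymp1$. So near $\lambda_+$,
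\[
\im m_{qc}\asymp\im\sqrt{z-\lambda_+}\asymp\varrho,\qquad |g_q'|\lesssim|z-\lambda_+|^{-1/2},\qquad |g_q''|\lesssim|z-\lambda_+|^{-3/2}.
\]
The rest of $\mathcal S$ is at distance $\asymp1$ from $[0,\lambda_+]$, and there these bounds are immediate. Also, the density of $\mu_{2c}$ at $\lambda_+-t$ is an odd power series in $\sqrt t$. It is therefore $b'\sqrt t\,(1+O(t))$ with $b'\asymp1$, which gives (iv).

By \eqref{g}, $-\im g_q\asymp\im m_{qc}$ and $g_q(E_+)\asymp1$. Integrating $g_q'$ from $E_+$ to $z$ gives the last bound in (i). The rest of (i) follows because $\varrho\le\sqrt{2c_0}$ is small. Dividing the imaginary parts by $\eta$ and letting $\eta\downarrow0$ gives the first derivatives in (ii). Hence $\cT(\lambda_+)-\cT(E)\asymp\sqrt\kappa$ for $E>\lambda_+$, and the rest of (ii) follows.

For (iii), put $F=|1-d_j^2\cT(z)|$. By (i), $F\gtrsim d_j^2\varrho$ and $F\ge1-Cd_j^2$, so $F\gtrsim\varrho$. Moreover $|d_j-d(E)|\asymp|1-d_j^2\cT(E_+)|\le F+C\varrho\lesssim F$.
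\end{proof}

\subsection{The compressed resolvent}
With $D=\diag(d_1,\dots,d_r)$, set
\[
H=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\quad W=\begin{pmatrix}U&0\\0&V\end{pmatrix},\quad \Db=\begin{pmatrix}0&D\\D&0\end{pmatrix},\quad \wt H=H+W\Db W^\top .
\]
The positive eigenvalues of $H$ and $\wt H$ are the nonzero singular values of $Z$ and $\wt S$. Define
\[
G(z)=(\sqrt z-H)^{-1},\qquad M(z)=W^\top G(z)W,\qquad \oM(z)=\diag(g_1(z)I_r,\,g_2(z)I_r).
\]
Since $G^*G=-\im G/\im\sqrt z$ and $\im\sqrt z\asymp\eta$,
\begin{equation}\label{ward}
\|G\|_{\rm HS}^2\asymp|\im\tr G|/\eta,\qquad \|GW\|^2\asymp\|\im M\|/\eta .
\end{equation}

\begin{lemma}\label{lem:event}
There is an event $\Xi$ of high probability on which, for all admissible $z$ and all $j\le c_1n$,
\begin{gather}
\|M(z)-\oM(z)\|+|m_1(z)-m_{1c}(z)|\le n^{\epsilon/4}\Psi\lesssim n^{-\epsilon/2}\varrho+\frac{n^\epsilon}{n\eta},\label{law}\\
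C^{-1}\varkappa_j-Cn^\epsilon\omega^2\le\lambda_+-\lambda_j\le C(\varkappa_j+n^\epsilon\omega^2).\label{rigid}
\end{gather}
\end{lemma}

\begin{proof}
The normalized traces of the two diagonal blocks of $G$ are $-\sqrt z\,m_q=g_q+O_\prec(1/(n\eta))$. So $n^{-1}\|G\|_{\rm HS}\prec\Psi$ by \eqref{ward}. In the i.i.d.\ signal model, the Hanson--Wright inequality conditionally on $Z$ now gives $\|M-\oM\|\prec\Psi$. It also gives $W^\top W=I+O_\prec(n^{-1/2})$. Hence orthonormalization multiplies $W$ on the right by $I+O_\prec(n^{-1/2})$, which is harmless since $\Psi\gtrsim n^{-1/2}$.

When $\|W\|\le2$, all functions involved are $n^{O(1)}$-Lipschitz on $\eta\ge n^{-1}$. A union bound over a net therefore makes the estimate simultaneous in $z$. The second inequality in \eqref{law} is the arithmetic-geometric mean inequality. Finally, \eqref{rigid} follows from \eqref{noise} and Lemma \ref{lem:edge}(iv), because $n^{-1/2}\sqrt{\varkappa_j}\le n^{-1/6}\varkappa_j$.
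\end{proof}

From now on we work on $\Xi$. Let $N(x)=\#\{k:\lambda_k>x\}$ and $\wt N(x)=\#\{k:\wt\lambda_k>x\}$.

\begin{lemma}[Counting in a gap]\label{lem:count}
Let $z=E+\ri\eta$ be admissible with $\min_k|E-\lambda_k|\ge\eta$, and put $\delta=\varrho(z)+n^\epsilon/(n\eta)$. For $w$ on the segment $[E,z]$,
\begin{equation}\label{gap}
\|M'(w)\|\lesssim\delta/\eta,\qquad \|M(w)-\oM(E_+)\|\lesssim\delta .
\end{equation}
If $\delta\ll1$, then
\begin{equation}\label{count}
\#\{j:d_j>d(E)+C\delta\}\le\wt N(E)-N(E)\le\#\{j:d_j>d(E)-C\delta\}.
\end{equation}
\end{lemma}

\begin{proof}
Every eigenvalue $\sigma$ of $H$ satisfies $|\sqrt w-\sigma|\gtrsim\eta$, and hence $|\sqrt z-\sigma|\lesssim|\sqrt w-\sigma|$. By \eqref{ward} and \eqref{law},
\[
\|M'(w)\|\lesssim\|G(w)W\|^2\lesssim\|G(z)W\|^2\lesssim\delta/\eta .
\]
So $\|M(w)-M(z)\|\lesssim\delta$. Now \eqref{law} and Lemma \ref{lem:edge}(i) give \eqref{gap}.

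The two Schur complements of
\[
\begin{pmatrix}H-\sqrt E&W\\W^\top&-\Db^{-1}\end{pmatrix}
\]
are $\wt H-\sqrt E$ and $M(E)-\Db^{-1}$. Since $n_+(-\Db^{-1})=r$, computing the inertia in both ways gives
\[
\wt N(E)-N(E)=n_+(M(E)-\Db^{-1})-r .
\]
By \eqref{gap}, $M(E)-\Db^{-1}$ lies between the two matrices $\oM(E_+)\pm C\delta-\Db^{-1}$ in the order of quadratic forms. Each of these is a direct sum of the blocks
\[
\begin{pmatrix}g_1(E_+)\pm C\delta&-1/d_j\\-1/d_j&g_2(E_+)\pm C\delta\end{pmatrix},\qquad j\le r .
\]
A block has positive trace. So it has two positive eigenvalues if its determinant $d(E)^{-2}-d_j^{-2}+O(\delta)$ is positive, and one otherwise. This proves \eqref{count}.
\end{proof}

If $E-\lambda_+\ge n^{2\epsilon}\omega^2$, then $N(E)=0$ by \eqref{rigid}, and Lemma \ref{lem:count} applies with
\begin{equation}\label{outside}
\eta=\eta_0:=n^{-1/2}\kappa^{1/4},\qquad \delta\asymp n^{\epsilon-1/2}\kappa^{-1/4}.
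\end{equation}
Indeed $\eta_0\ll\kappa\asymp E-\lambda_1$, and $E+\ri\eta_0$ is admissible because $\kappa^{1/4}\ge\sqrt\omega\ge n^\epsilon(\phi_n+n^{-1/4})$.

\begin{lemma}\label{lem:out}
For $\lambda_++n^{3\epsilon}\omega^2\le E\le C_0/2$,
\[
\|M(E)-\oM(E)\|+\kappa\|M'(E)-\oM'(E)\|\lesssim n^{\epsilon-1/2}\kappa^{-1/4}.
\]
The same bound holds for $m_1-m_{1c}$.
\end{lemma}

\begin{proof}
Let $z\in\mathcal S$ with $E-\lambda_+\ge n^{2\epsilon}\omega^2$. Then $\|M(z)-\oM(z)\|\lesssim n^{\epsilon-1/2}\kappa^{-1/4}$. This follows from \eqref{law} if $\eta\ge\eta_0$, and from \eqref{gap}, \eqref{outside} and Lemma \ref{lem:edge}(i) if $\eta\le\eta_0$. By conjugation it also holds at $\bar z$. Cauchy's estimate on a disc of radius $\asymp\kappa$ bounds the derivative. For $-\sqrt z\,m_1=p^{-1}\sum_{k\le p}G_{kk}$ the proof is the same, with $p^{-1}\sum_{k\le p}|G\mathbf e_k|^2$ in place of $\|GW\|^2$ in the proof of \eqref{gap}.
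\end{proof}

\section{Proof of Theorem \ref{thm:value}}

Set $d_i=0$ for $i>r$. For $\alpha+n^{2\epsilon}\omega\le t\le2/\tau$, apply \eqref{count} and \eqref{outside} at $E=\theta(t)$. With $\delta_t=Cn^{\epsilon-1/2}(t-\alpha)^{-1/2}$ we obtain
\[
d_i>t+\delta_t\ \Longrightarrow\ \wt\lambda_i>\theta(t),\qquad d_i\le t-\delta_t\ \Longrightarrow\ \wt\lambda_i\le\theta(t).
\]

If $d_i-\alpha\ge2n^{2\epsilon}\omega$, take $t=d_i\pm n^{2\epsilon-1/2}/\Delta_i$. Then $|t-d_i|\ll\Delta_i^2$, and so $\delta_t\ll|t-d_i|$. Since $\theta'\asymp\Delta_i^2$ between these two values of $t$, we get $|\wt\lambda_i-\theta(d_i)|\lesssim n^{2\epsilon-1/2}\Delta_i$.

For any other $i\le\varpi$, take $t=\alpha+3n^{2\epsilon}\omega$, so that $\delta_t\lesssim n^{-1/3}$. Then $\lambda_{i+r}\le\wt\lambda_i\le\theta(t)$, and \eqref{rigid} gives $|\wt\lambda_i-\lambda_+|\lesssim n^{4\epsilon}\omega^2$. This is the claim if $i>r^+$. If $i\le r^+$, then also $\theta(d_i)-\lambda_+\lesssim n^{4\epsilon}\omega^2$. By \eqref{scales}, in both cases
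\begin{equation}\label{location}
|\wt\lambda_i-\theta(d_i)|\lesssim n^{4\epsilon}\psi_i\Delta_i^2,\qquad i\le r^+.
\end{equation}
Since $\epsilon$ is arbitrary, the theorem follows.\qed

\medskip
For later use, the bound on $\wt\lambda_{r^++1}$, together with \eqref{weyl} and \eqref{rigid}, gives
\begin{equation}\label{rigid2}
C^{-1}\varkappa_k-Cn^{4\epsilon}\omega^2\le\lambda_+-\wt\lambda_k\le C(\varkappa_k+n^\epsilon\omega^2),\qquad r^+<k\le2c_*n .
\end{equation}

\section{Proof of Theorem \ref{thm:stick}}

Take $\epsilon<\varepsilon_0/4$ and put $\ell=n^{3\epsilon}((n\alpha_+)^{-1}+\eta_i)$. Suppose that the open interval $J$ with endpoints $\lambda_i$ and $\wt\lambda_{i+r^+}$ is longer than $(4r+2)\ell$. By \eqref{weyl}, $J$ contains at most $2r$ of the $\lambda_k$. So it contains a point $E$ with $\min_k|E-\lambda_k|\ge\ell$. We show that
\begin{equation}\label{shift}
\wt N(E)-N(E)=r^+ .
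\end{equation}
This is a contradiction, because at a point of $J$ exactly one of $N(E)\ge i$ and $\wt N(E)\ge i+r^+$ holds.

By \eqref{rigid} and \eqref{rigid2}, we have $E\ge\lambda_+-c_0$ and
\[
0\le d(E)-\alpha\lesssim n^{2\epsilon}\omega\ll\alpha_+,\qquad \eta_*(E)\lesssim n^{\epsilon/2}\eta_i .
\]
Put $\eta=n^{2\epsilon}((n\alpha_+)^{-1}+\eta_*(E))$, so that $\eta\lesssim n^{-\epsilon/2}\ell$. Lemma \ref{lem:count} applies at $z=E+\ri\eta$, and $n^\epsilon/(n\eta)\ll\alpha_+$. Exactly $r^+$ of the $d_j$ are at least $\alpha+\alpha_+$, and the others are at most $\alpha-\alpha_+$. So \eqref{count} gives \eqref{shift} once we know that $\varrho(z)\ll\alpha_+$.

If $E>\lambda_+$, then $\varrho(z)\le\sqrt\eta\lesssim n^\epsilon\omega\ll\alpha_+$.

If $E\le\lambda_+$, the existence of the gap forces $\varrho(z)$ to be small. Apply \eqref{gap} at $E+\ri L\eta$ with $L=n^{\epsilon/4}$. Since $M(E)$ is real and $\varrho(E+\ri L\eta)\le\sqrt L\,\varrho(z)$,
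\[
\|\im M(z)\|\le\|M(z)-M(E)\|\lesssim L^{-1/2}\varrho(z)+n^\epsilon/(n\eta).
\]
By \eqref{law}, the same bound holds for $\|\im\oM(z)\|\asymp\varrho(z)$. Hence $\varrho(z)\lesssim n^\epsilon/(n\eta)\ll\alpha_+$.\qed

\section{Proof of Theorem \ref{thm:deloc}}

The vectors $\wb_k=(\wt\bxi_k,\wt\bzeta_k)\in\mathbb R^{p+n}$ satisfy $\wt H\wb_k=\wt\lambda_k^{1/2}\wb_k$ and $\langle\wb_k,\wb_l\rangle=2\delta_{kl}$. Put $\yb_k=W^\top\wb_k$, and group its coordinates into the pairs
\[
y_{jk}=(\su_{jk},\sv_{jk})=(\langle\ub_j,\wt\bxi_k\rangle,\langle\vb_j,\wt\bzeta_k\rangle),\qquad j\le r .
\]
Wherever $G(z)$ exists, the eigenvalue equation can be written as
\begin{equation}\label{eig}
\wb_k=G(z)W\Db\yb_k+(\sqrt z-\wt\lambda_k^{1/2})\,G(z)\wb_k .
\end{equation}

\begin{lemma}\label{lem:vec}
If $z$ is admissible, $n\eta\varrho(z)\ge n^{2\epsilon}$ and $|\wt\lambda_k-E|\le\eta$, then
\[
|y_{jk}|^2\lesssim\frac{\eta\varrho(z)}{(|d_j-d(E)|+\varrho(z))^2},\qquad j\le r .
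\]
\end{lemma}

\begin{proof}
By \eqref{law}, $\|M-\oM\|\lesssim n^{-\epsilon/2}\varrho$. So \eqref{ward} gives $\|W^\top G\|^2\lesssim\varrho/\eta$. Multiplying \eqref{eig} by $W^\top$, we get
\[
|(I-\oM\Db)\yb_k|\lesssim n^{-\epsilon/2}\varrho|\yb_k|+\sqrt{\eta\varrho}.
\]
The matrix $I-\oM\Db$ acts on the pair $y_{jk}$ by a bounded $2\times2$ block of determinant $1-d_j^2\cT(z)$. By Lemma \ref{lem:edge}(iii), the left side is therefore $\gtrsim(|d_j-d(E)|+\varrho)|y_{jk}|$ for every $j$. In particular it is $\gtrsim\varrho|\yb_k|$, so the first term on the right can be absorbed.
\end{proof}

The theorem follows from three choices of $z$. Each satisfies the hypotheses of the lemma by \eqref{scales}, \eqref{location} and \eqref{rigid2}.

\emph{At the edge.} Let $k>r^+$ and $\lambda_+-\wt\lambda_k\le n^{5\epsilon}\omega^2$. Take $E=\lambda_+$ and $\eta=n^{5\epsilon}\omega^2$. Then $\eta\varrho\lesssim n^{8\epsilon}(n^{-1}+\phi_n^3)$, and $\varrho^2=\eta\gtrsim\phi_n^2+\varkappa_k$ by \eqref{rigid2}. This gives \eqref{deloc}.

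\emph{Inside the spectrum.} Let $k>r^+$ and $\kappa=\lambda_+-\wt\lambda_k>n^{5\epsilon}\omega^2$, so that $\kappa\asymp\varkappa_k$ by \eqref{rigid2}. Take $E=\wt\lambda_k$ and $\eta=n^{2\epsilon}(\eta_*(E)+1/(n\sqrt\kappa))\le\kappa$. Then $\eta\varrho\lesssim n^{2\epsilon}(\eta_k\sqrt{\varkappa_k}+n^{-1})$ and $\varrho^2\asymp\kappa\gtrsim\phi_n^2+\varkappa_k$. This again gives \eqref{deloc}.

\emph{Outliers.} Let $k\le r^+$. Take $E=\theta(d_k)$ and $\eta=n^{5\epsilon}\psi_k\Delta_k^2$. Since $\kappa\asymp\Delta_k^4$, we have $\psi_k\le\varrho\lesssim n^{5\epsilon}\psi_k$. Hence
\begin{equation}\label{profile}
(\psi_k+|d_j-d_k|)\,|y_{jk}|\prec\psi_k\Delta_k,\qquad j\le r,\ k\le r^+ .
\end{equation}
As $\psi_k\le\Delta_k^2$ and $\Delta_k^2+|d_j-d_k|\ge\Delta_j^2\vee\omega$, this implies $|y_{jk}|^2\prec\Delta_k^6/(\Delta_j^4+\omega^2)$. That is the last assertion of the theorem.\qed

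\section{Proof of Theorem \ref{thm:vector}}

We treat the left singular vectors. For the right ones, exchange the two blocks. Since $\Delta_k^2\le\Delta_j^2+|d_j-d_k|$, we have $\psi_k\Delta_k\le\psi_j\Delta_j+\phi_n|d_j-d_k|^{1/2}$. Using $\phi_n\le\psi_k\le\omega$, we deduce from \eqref{profile} that, for $k\le r^+$,
\begin{align}
|y_{jk}|^2&\prec\frac{\psi_j^2\Delta_j^2}{|d_j-d_k|^2}+\frac{\phi_n^2}{\phi_n+|d_j-d_k|}, && j\le r,\label{far}\\
|y_{jk}|^2&\prec\Delta_j^2+\psi_k\le2\Delta_j^2, && j\le r^+ .\label{near}
\end{align}

\begin{lemma}[Sum rule]\label{lem:sum}
For $i,j\le r^+$,
\[
\sum_{k\le r^+}\su_{ik}\su_{jk}=\delta_{ij}a_1(d_i)+O_\prec(\psi_i\wedge\psi_j).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:vector}]
We must estimate $\sum_{k\in\Ab}\su_{ik}\su_{jk}$. By \eqref{far}, $|y_{jk}|^2\prec R_j$ whenever $k\le r^+$ and exactly one of $j,k$ lies in $\Ab$. If $i,j\notin\Ab$, the sum is therefore $O_\prec(\sqrt{R_iR_j})$. If $i\in\Ab$ and $j\notin\Ab$, it is $O_\prec(\Delta_i\sqrt{R_j})$ by \eqref{near}, and the opposite case is symmetric. If $i,j\in\Ab$, subtract from Lemma \ref{lem:sum} the terms with $k\notin\Ab$. Each is $O_\prec(\sqrt{R_iR_j})$, and $\psi_i\wedge\psi_j\le\sqrt{R_iR_j}$.
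\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Assume $d_i\ge d_j$, and write $\Delta=\Delta_i$ and $\psi=\psi_i\le\psi_j$. Fix $\epsilon'>0$. If $\Delta^2\le n^{\epsilon'}\omega$, then the sum and $a_1(d_i)$ are both $O_\prec(\Delta^2)$, and $\Delta^2\lesssim n^{2\epsilon'}\psi$ by \eqref{scales}. As $\epsilon'$ is arbitrary, it suffices to treat $\Delta^2>n^{\epsilon'}\omega$.

\smallskip
\textbf{Step I. Reduce to one scale.}
One of the $r$ intervals $(h,2h]$ with $h=\Delta^2/2,\dots,\Delta^2/2^r$ contains none of the numbers $|d_k-d_i|$. For this $h$, let $\cC=\{k:|d_k-d_i|\le h\}$. Every $k\in\cC$ is an outlier with $\Delta_k\asymp\Delta$ and $\psi_k\asymp\psi$. For $k\in\cC$, \eqref{profile} gives
\begin{equation}\label{cluster}
|\yb_k|\prec\Delta,\qquad (\psi+|d_m-d_k|)|y_{mk}|\prec\psi\Delta,\qquad |y_{mk}|\prec\psi/\Delta\ \text{ if }m\notin\cC .
\end{equation}
For an outlier $k\notin\cC$, \eqref{far} and \eqref{near} give $|\su_{ik}\su_{jk}|\prec(\psi/\Delta)\Delta=\psi$. If $j\notin\cC$, then $j\neq i$ and \eqref{cluster} gives the same bound for $k\in\cC$, so we are done. It remains to evaluate $\sum_{k\in\cC}\su_{ik}\su_{jk}$ when $j\in\cC$.

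\smallskip
\textbf{Step II. Use orthonormality.}
Let $k,l\in\cC$, and write $\theta_m=\theta(d_m)$ for $m\in\cC$. By Theorem \ref{thm:value}, the points $\wt\lambda_k$ and $\theta_m$ lie in an interval on which $x-\lambda_+\asymp\Delta^4$, and
\begin{equation}\label{move}
|\wt\lambda_k-\theta_m|\prec\Delta^2(\psi+|d_m-d_k|).
\end{equation}
Let a dot denote the derivative with respect to $\sqrt x$. On this interval, Lemmas \ref{lem:out} and \ref{lem:edge}(ii) give
\[
\|M-\oM\|\prec\psi,\qquad \|\dot M-\dot{\oM}\|\prec\psi\Delta^{-4},\qquad |\dot g_q|\lesssim\Delta^{-2},\qquad |\ddot g_q|\lesssim\Delta^{-6}.
\]

At $z=\wt\lambda_k$, equation \eqref{eig} reads $\wb_k=G(\wt\lambda_k)W\Db\yb_k$. Hence $\yb_k=M(\wt\lambda_k)\Db\yb_k$, and \eqref{cluster} and \eqref{move} give
\begin{equation}\label{leftright}
\sv_{mk}=d_mg_2(\theta_m)\su_{mk}+O_\prec(\psi\Delta),\qquad m\in\cC .
\end{equation}
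Define $x_t$ by $\sqrt{x_t}=t\wt\lambda_k^{1/2}+(1-t)\wt\lambda_l^{1/2}$. By the resolvent identity,
\begin{align*}
2\delta_{kl}=\langle\wb_k,\wb_l\rangle&=-\int_0^1\yb_k^\top\Db\dot M(x_t)\Db\yb_l\,dt\\
&=-\sum_{m\le r}d_m^2\int_0^1\big(\dot g_2(x_t)\su_{mk}\su_{ml}+\dot g_1(x_t)\sv_{mk}\sv_{ml}\big)dt+O_\prec(\psi/\Delta^2).
\end{align*}
By \eqref{cluster}, a term with $m\notin\cC$ is $O_\prec(\psi^2/\Delta^4)$, which is within the error. For $m\in\cC$, replacing $x_t$ by $\theta_m$ costs
\[
O_\prec\big(\Delta^{-4}(\psi+|d_m-d_k|+|d_m-d_l|)\,|y_{mk}||y_{ml}|\big)=O_\prec(\psi/\Delta^2).
\]
Substituting \eqref{leftright} then costs $O_\prec(\psi)$. Since $d_m^2g_1g_2=1$ at $\theta_m$, the resulting coefficient of $\su_{mk}\su_{ml}$ is
\[
-d_m^2(\dot g_2+d_m^2g_2^2\dot g_1)=-\frac{d_m^2\dot\cT}{g_1}=\frac{2d_m^2\cT'}{m_{1c}}=\frac2{a_1(d_m)}.
\]

\smallskip
\textbf{Step III. Pass from columns to rows.}
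We have shown that the matrix $Y=(\su_{mk}/\sqrt{a_1(d_m)})_{m,k\in\cC}$ satisfies $\|Y^\top Y-I\|\prec\psi/\Delta^2$. Since $Y$ is square, $\|YY^\top-I\|=\|Y^\top Y-I\|$. Multiply the $(i,j)$ entry of $YY^\top-I$ by $\sqrt{a_1(d_i)a_1(d_j)}\asymp\Delta^2$. This gives $\sum_{k\in\cC}\su_{ik}\su_{jk}=\delta_{ij}a_1(d_i)+O_\prec(\psi)$.
\end{proof}

\section{Proof of Theorem \ref{thm:shrink}}

\textbf{Step I. The imputed eigenvalues and the rank.}
For $j\le4K$ we have $\varkappa_j\lesssim n^{-1/3}$. So \eqref{noise} and Lemma \ref{lem:edge}(iv) give
\[
\lambda_j=\lambda_+-b\varkappa_j+O_\prec(n^{-1/3}\omega).
\]
A bounded shift of $j$ changes $\varkappa_j$ by $O(n^{-2/3})$. By \eqref{weyl}, the same expansion therefore holds for $\wt\lambda_j$ when $r<j\le3K$. Substituting it into the definition of $\wh\lambda_j^{(s)}$ yields
\begin{equation}\label{impute}
|\wh\lambda_j^{(s)}-\lambda_{s+j}|\prec n^{-1/3}\omega,\qquad 0\le s\le r,\ 1\le j\le K .
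\end{equation}
With Theorem \ref{thm:stick}, we get $|\wt\lambda_{r^++1}-\wh\lambda_1^{(0)}|\prec n^{-1/3}\omega$. Hence $\wh r^+\le r^+$ with high probability. For $i\le r^+$, Theorem \ref{thm:value} gives $\wt\lambda_i-\wh\lambda_1^{(0)}\asymp\Delta_i^4$. So $\wh r^+=r^+$ if $\alpha_+\gg n^{-1/6}$.

\smallskip
\textbf{Step II. The Stieltjes transforms.}
Let $i\le s=\wh r^+$, and write $\Delta=\Delta_i$, $\psi=\psi_i$, $\theta=\theta(d_i)$ and $x=\wt\lambda_i$. Then $\kappa=x-\lambda_+\asymp\Delta^4\ge n^{-1/3}$. All the points that enter $\wh m_1$ or $m_1$ lie below $x-\kappa/2$. By \eqref{impute}, replacing each $\wh\lambda_j^{(s)}$ by $\lambda_{s+j}$ changes $\wh m_1(x)$ by
\[
O_\prec\big((K/n)\,n^{-1/3}\omega\,\kappa^{-2}\big)=O_\prec(n^{-1/6}\omega)=O_\prec(\psi).
\]
Replacing the remaining $\wt\lambda_j$ by $\lambda_j$ costs $O(1/(n\kappa))$, by \eqref{weyl} and the monotonicity of $t\mapsto(t-x)^{-1}$. Restoring the $s$ omitted terms and the normalization $1/p$ costs the same. Moreover $1/(n\kappa)\lesssim\psi$. For $\wh m_1'$, each of these errors gains a factor $\kappa^{-1}$.

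Now use Lemma \ref{lem:out}, and then $|x-\theta|\prec\psi\Delta^2$ with Lemma \ref{lem:edge}(ii). We obtain
\[
|\wh m_q(x)-m_{qc}(\theta)|\prec\psi,\qquad |\wh m_q'(x)-m_{qc}'(\theta)|\prec\psi\Delta^{-4},\qquad q=1,2 .
\]

\smallskip
\textbf{Step III. The shrinkers.}
Since $|\cT'(\theta)|\asymp\Delta^{-2}$, the relative error of $\wh\cT'(x)$ is $O_\prec(\psi/\Delta^2)$, where $\psi/\Delta^2\le n^{-\varepsilon_0}$. With $a_q=a_q(d_i)\asymp\Delta^2$, it follows that
\[
\wh\cT(x)^{-1/2}=d_i+O_\prec(\psi),\qquad \wh a_q=a_q+O_\prec(\psi),\qquad \frac{\wh a_1}{\wh a_2}=\frac{\wh m_1(x)}{\wh m_2(x)}=\frac{a_1}{a_2}+O_\prec(\psi).
\]
As $a_1\asymp a_2$, this settles the Frobenius and operator norms.

For the nuclear norm we also need $1-a_q\gtrsim1$. Put $h_q=-m_{qc}(\theta)\asymp1$. Jensen's inequality gives $m_{qc}'(\theta)\ge h_q^2$, so
\[
\frac1{a_1}=\frac1{h_1}\Big(\frac{m_{1c}'(\theta)}{h_1}+\frac{m_{2c}'(\theta)}{h_2}-\frac1\theta\Big)\ge1+\frac1{h_1}\int\frac{t\,\mu_{2c}(dt)}{\theta(\theta-t)}.
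\]
The integral is $\gtrsim1$, because $\mu_{2c}$ has mass $\gtrsim1$ in $[\lambda_+/2,\lambda_+]$. The bound for $a_2$ is symmetric. This proves the theorem.

Finally, suppose that $\min_{k\ne i}|d_i-d_k|\gtrsim\Delta\sqrt\psi$. Theorem \ref{thm:vector} with $\Ab=\{i\}$ gives $\su_{ii}^2=a_1+O_\prec(\psi)$ and $\sv_{ii}^2=a_2+O_\prec(\psi)$. By \eqref{leftright}, $\sv_{ii}^2/\su_{ii}^2=a_2/a_1+O_\prec(\psi)$. So using the squared overlaps in \eqref{shrinkers} changes $\varphi_i^*$ by $O_\prec(\psi)$, as claimed after the theorem.\qed

\end{document}
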